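\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Implicit Langevin Algorithms\\ Without the Langevin Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two principal theorems of Hodgkinson, Salomone and Roosta on the $\theta$-method Langevin sampler: its geometric ergodicity, and a non-asymptotic 2-Wasserstein bound that allows inexact steps. The key observation is that exact Hamiltonian Monte Carlo, started at the target, is itself an inexact run of the $\theta$-method. The Wasserstein bound therefore reduces to a deterministic comparison of two runs. It needs no stochastic calculus, and it comes out with smaller constants. Geometric ergodicity follows from coupling two Gaussian vectors, with no appeal to general Markov chain theory. Both proofs cover the original hypotheses and the whole original range of step sizes.
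\end{abstract}

\section{Introduction}

A basic task in Monte Carlo computation is to draw approximate samples from a density
\[
\pi(x)\propto \exp(-f(x)),\qquad x\in\R^d,
\]
using the gradient of $f$. The unadjusted Langevin algorithm (ULA) does this by applying the explicit Euler method to the diffusion $\mathrm{d}L_t=-\frac12\nabla f(L_t)\dd t+\mathrm{d}W_t$. It loses stability when the step size $h$ is large compared with the inverse curvature of $f$. One remedy is to evaluate part of the gradient at the new point:
\begin{equation}\label{eq:theta}
X_{k+1}=X_k-\frac h2\big[\theta\nabla f(X_{k+1})+(1-\theta)\nabla f(X_k)\big]+\sqrt h\,Z_k .
\end{equation}
Here $\theta\in(0,1]$, and the $Z_k\sim\cN(0,I)$ are independent of one another and of $X_0$.

\citet{hsr} proved two principal results about this scheme. Their Theorem~1 establishes geometric ergodicity. For strongly convex $f$ with Lipschitz gradient and $\theta\ge1/2$, it holds at every step size, as \citet{casella} had suggested. Their Theorem~2 bounds the 2-Wasserstein distance from the iterates to $\pi$, even when \eqref{eq:theta} is solved only approximately. The first proof uses a Jacobian formula for the transition density, Gaussian concentration, and several results of \citet{mt}. The second extends the argument of \citet{dk} for ULA. It couples the scheme to the stationary Langevin diffusion, bounds the local error at both ends of a step using reversibility, and solves a linear recurrence whose coefficients are random, non-commuting matrices.

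The closest later work that we know of keeps these tools. \citet{klatzer} adapt the Wasserstein proof to a variant that evaluates $\nabla f$ at $\theta X_{k+1}+(1-\theta)X_k$. \citet{liu} prove geometric ergodicity for $\theta>1/2$ with more general drift and noise, and \citet{dobson} prove it for the implicit midpoint rule. Both pass through a transition density and a general ergodic theorem. For ULA with small steps, bias bounds of sharper order are due to \citet{dmm}, using convex analysis on the space of measures, and to \citet{pw}, using a Poisson equation for the diffusion. We do not seek those refinements here.

Our aim is to prove both theorems with less. Put $a=\frac12h\theta$ and $b=\frac12h(1-\theta)$, and define
\[
A(x)=x+a\nabla f(x),\qquad B(x)=x-b\nabla f(x).
\]
Then \eqref{eq:theta} reads
\begin{equation}\label{eq:AB}
A(X_{k+1})=B(X_k)+\sqrt h\,Z_k .
\end{equation}
Each proof measures the state through $A$ and uses the fact that $B$ is smaller than $A$. To bring in $\pi$, we replace the diffusion by the ordinary differential equation $\ddot q=-\nabla f(q)$.

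Several ingredients are borrowed. ULA is one leapfrog step of Hamiltonian Monte Carlo (HMC) \citep{neal}, and \citet{dobson} use the analogous reading of the midpoint rule to construct a Metropolis correction. Running exact and discretized HMC with shared velocities is an established way of bounding bias; see \citet{ms} and \citet{chen}. For $\theta=1$, passing from $X_k$ to $A(X_k)$ is the familiar link between the backward Euler and split-step methods \citep{hms}. The matrix function that gives our contraction rate, our Lyapunov function, and the identity \eqref{eq:squares} all appear in \citet{hsr}, the last two up to a translation. The weighted contraction in our ergodicity proof is the device of \citet{hm}, which we carry out in full for Gaussian steps.

\subsection{Contributions}
\begin{enumerate}
\item We show that stationary exact HMC, with integration time $\sqrt h$, solves \eqref{eq:AB} up to a residual controlled by Taylor's formula (Lemma~\ref{lem:flow}). Discretization error and solver error thus become errors of the same kind.

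\item We deduce the Wasserstein bound from a scalar geometric series (Theorem~\ref{thm:w2}). The diffusion, its invariance and reversibility, and the matrix products all drop out. Beyond calculus and Minkowski's inequality, the argument needs only Liouville's theorem that a divergence-free flow preserves volume. The resulting bias bound improves the original by at least the condition number $\kappa_h$ of the implicit step.

\item We prove geometric ergodicity, in its exponentially weighted form, directly from \eqref{eq:AB} (Theorem~\ref{thm:erg}). We use no Jacobian, concentration inequality, irreducibility theory or quoted ergodic theorem. The proof also applies when the implicit equation has several solutions.
\end{enumerate}
The proofs are collected in Appendix~\ref{sec:proofs}. The separate limit theorem of \citet{hsr} for $h\to\infty$ is not treated.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The distance $W_2(\nu,\pi)$ is the infimum of $\|X-Y\|_{L^2}$ over couplings of $X\sim\nu$ and $Y\sim\pi$. Test functions $\phi$ are Borel, and $\nu(\phi)=\int\phi\dd\nu$.

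\section{Implicit Langevin Algorithm (ILA)}

We first suppose that every step is solved exactly. Convexity is not needed in this section.

\begin{assumption}\label{as:lip}
$f\in\mathcal C^2(\R^d)$ has an $M$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:tail}
The limit $m=\liminf_{\|x\|\to\infty}\langle\nabla f(x),x\rangle/\|x\|^2$ is positive.
\end{assumption}

Call $f$ \emph{$\gamma$-semi-convex} if $\nabla^2f\succeq-\gamma I$ everywhere. If moreover $h\theta\gamma<2$, then $A$ is the gradient of the strongly convex function $\frac12\|x\|^2+af(x)$, so it is a bijection with Lipschitz inverse. The iterates then form a Markov chain with transition operator
\begin{equation}\label{eq:P}
\cP\phi(x)=\E\,\phi\big(A^{-1}(B(x)+\sqrt h\,Z)\big),\qquad Z\sim\cN(0,I).
\end{equation}

\subsection{Theoretical analysis of ILA}

\begin{theorem}\label{thm:erg}
Let $f$ be $\gamma$-semi-convex and satisfy Assumptions~\ref{as:lip} and~\ref{as:tail}, and let $h\theta\gamma<2$. If $\theta<1/2$, suppose also that $h<4m/[M^2(1-2\theta)]$. Then $\cP$ has a unique invariant probability measure $\nu$, and $\nu$ has a density. For each $s>0$, with $V_s(x)=\exp(s\|A(x)\|)$, there are $C_s<\infty$ and $\lambda_s\in(0,1)$ such that
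\begin{equation}\label{eq:erg}
\sup_{|\phi|\le V_s}|\cP^n\phi(x)-\nu(\phi)|\le C_s\lambda_s^n\,V_s(x),\qquad x\in\R^d,\ n\ge0 .
\end{equation}
In particular, the chain is geometrically ergodic.
\end{theorem}

\begin{remark}
This is Theorem~1 of \citet{hsr}, in the $V_s$-uniform form proved in their Appendix~A.1. Their weight $\exp(s\|A(x)-x^*\|)$, where $x^*$ is a critical point of $f$, is within a constant factor of ours. The definition of geometric ergodicity displayed in their Section~2.1 asks for a constant independent of $x$. That cannot be meant literally: for $f(x)=\frac12\|x\|^2$ and $b\ne1$, the law of $X_n$ has mean $(\frac{1-b}{1+a})^nx$ and a covariance independent of $x$, so convergence is not uniform in the starting point.
\end{remark}

\begin{remark}
Semi-convexity and the condition $h\theta\gamma<2$ serve only to define $A^{-1}$. Without them, $A(x)=y$ still has a solution, because Assumption~\ref{as:tail} makes $f$ bounded below and so $af(x)+\frac12\|x-y\|^2$ has a minimizer. The theorem and its proof remain valid when $A^{-1}$ in \eqref{eq:P} is replaced by any Borel map $J$ with $A(J(y))=y$.
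\end{remark}

\section{Inexact Implicit Langevin Algorithm (i-ILA)}

In practice, $X_{k+1}$ is found by approximately minimizing
\[
F_k(x)=\theta f(x)+\frac1h\big\|x-B(X_k)-\sqrt h\,Z_k\big\|^2 .
\]
The algorithm i-ILA with tolerance $\epsilon\ge0$ accepts any point with $\|\nabla F_k(X_{k+1})\|\le\epsilon$. Since $\frac h2\nabla F_k(x)=A(x)-B(X_k)-\sqrt h\,Z_k$, this says exactly that
\begin{equation}\label{eq:inexact}
A(X_{k+1})=B(X_k)+\sqrt h\,Z_k+E_k,\qquad \|E_k\|\le\tfrac12h\epsilon .
\end{equation}
No independence is assumed of the errors $E_k$.

\subsection{Theoretical analysis of i-ILA}

For a quantitative comparison with $\pi$, we replace Assumption~\ref{as:tail} by strong convexity.

\begin{assumption}\label{as:convex}
$f$ is $m$-strongly convex for some $m>0$.
\end{assumption}

Under Assumptions~\ref{as:lip} and~\ref{as:convex}, we have $mI\preceq\nabla^2f\preceq MI$. Let $\kappa_h=(1+aM)/(1+am)\ge1$, and let
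\[
h^*=\frac{(\theta-\frac12)(M+m)+\sqrt{(\theta-\frac12)^2(M+m)^2+4\theta(1-\theta)mM}}{\theta(1-\theta)mM},
\]
with $h^*=\infty$ when $\theta=1$.

\begin{theorem}\label{thm:w2}
Let $f$ satisfy Assumptions~\ref{as:lip} and~\ref{as:convex}, let $(X_k)$ satisfy \eqref{eq:inexact}, and write $\nu_k$ for the law of $X_k$. Suppose that one of the following holds, and define $\rho$ and $C$ accordingly:
\begin{align*}
\text{\upshape(i)}\quad&h\le h^*:
&\rho&=\frac{1-bm}{1+am},&C&=\frac{\kappa_h}{m};\\
\text{\upshape(ii)}\quad&h>h^*\text{ and }h(1-2\theta)M<4:
&\rho&=\frac{bM-1}{1+aM},&C&=\frac{\frac12\kappa_h^2h}{2+\frac12h(2\theta-1)M}.
\end{align*}
Then $0\le\rho<1$, and for every integer $t\ge0$,
\begin{equation}\label{eq:w2}
W_2(\nu_t,\pi)\le\kappa_h\rho^t\,W_2(\nu_0,\pi)+\frac{C}{\kappa_h}(\epsilon+\delta),
\qquad \delta=\min\big\{M\sqrt{hd},\,2\sqrt{Md}\big\}.
\end{equation}
\end{theorem}

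\begin{remark}
The two cases, which cover every $h>0$ when $\theta\ge1/2$, and the constants $\kappa_h,\rho,C$ are those of \citet[Theorem~2]{hsr}. That theorem asserts
\[
W_2(\nu_t,\pi)\le\kappa_h\rho^t\,W_2(\nu_0,\pi)+C\Big(\epsilon+\min\big\{M\sqrt{hd}\,(2+\sqrt{hM}),\,2\sqrt{Md}\big\}\Big),
\]
which follows from \eqref{eq:w2} because $\kappa_h\ge1$.
\end{remark}

\section{Conclusions}

Both guarantees come from comparing the two sides of \eqref{eq:AB}. When $\|B\|$ is at most a fixed fraction of $\|A\|$ far from the origin, the Gaussian noise makes the chain geometrically ergodic. When the same is true of all increments of $B$ and $A$, inexact runs driven by the same noise stay close. One such run, with mean-square tolerance $\delta$, has law exactly $\pi$ at every step. This explains why $\epsilon$ and $\delta$ enter \eqref{eq:w2} only through their sum. The argument makes no use of cancellation between successive residuals, and we do not claim that the order of the bias in $h$ is optimal.

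\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:erg} (Geometric Ergodicity)}

\begin{proof}
Fix $s>0$ and write $V=V_s\ge1$.

\emph{Drift.} Expanding the squares gives
\begin{equation}\label{eq:squares}
\|A(x)\|^2-\|B(x)\|^2=h\langle\nabla f(x),x\rangle-\tfrac14h^2(1-2\theta)\|\nabla f(x)\|^2 .
\end{equation}
Since $\|\nabla f(x)\|\le M\|x\|+\|\nabla f(0)\|$, the right side divided by $\|x\|^2$ has lower limit at least $hm-\frac14h^2\max\{1-2\theta,0\}M^2>0$ as $\|x\|\to\infty$. Also $\|A(x)\|=O(\|x\|)$. Hence, for some $r\in(0,1)$, the left side is at least $(1-r^2)\|A(x)\|^2$ outside a ball. As $B$ is bounded on that ball, there is a constant $c$ with
\begin{equation}\label{eq:BA}
\|B(x)\|\le r\|A(x)\|+c,\qquad x\in\R^d .
\end{equation}
By the triangle inequality, and because $r<1$, there is then a constant $K>0$ with
\begin{equation}\label{eq:drift}
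\cP V(x)=\E\,e^{s\|B(x)+\sqrt hZ\|}\le V(x)^r\,\E\,e^{s(c+\sqrt h\|Z\|)}\le\tfrac14V(x)+K .
\end{equation}

\emph{Contraction.} Given $x,y\in\R^d$, put $S=V(x)+V(y)\ge2$. Let $p$ be the integral of the minimum of the densities of $\cN(B(x),hI)$ and $\cN(B(y),hI)$. Couple these two Gaussians so that they agree with probability $p$, and apply $A^{-1}$ to both. This gives $X'\sim\cP(x,\cdot)$ and $Y'\sim\cP(y,\cdot)$ that agree with probability $p$. If $S\le8K$, then \eqref{eq:BA} confines both means to a fixed ball, so $p\ge\alpha$ for a constant $\alpha>0$.

Set $L=2K/\alpha$ and $\lambda=(L+1)/(L+2)$. Suppose that
\begin{equation}\label{eq:osc}
|\phi(x)-\phi(y)|\le L+V(x)+V(y)\qquad\text{for all }x,y .
\end{equation}
Then $|\phi(X')-\phi(Y')|\le L\mathbf 1_{\{X'\ne Y'\}}+V(X')+V(Y')$. Taking expectations and using \eqref{eq:drift},
\[
|\cP\phi(x)-\cP\phi(y)|\le L(1-p)+\tfrac14S+2K\le L+\tfrac12S\le\lambda(L+S).
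\]
The middle inequality holds because $2K\le Lp$ when $S\le8K$, and $2K\le S/4$ otherwise. The last holds because $S\ge2$. Thus $\cP\phi/\lambda$ satisfies \eqref{eq:osc} as well, and by induction so does $\cP^n\phi/\lambda^n$.

\emph{Convergence.} Every $\phi$ with $|\phi|\le V$ satisfies \eqref{eq:osc}, so
\[
|\cP^n\phi(x)-\cP^n\phi(y)|\le\lambda^n\big(L+V(x)+V(y)\big).
\]
Integrate in $y$ against $\cP^k(0,\cdot)$. Since \eqref{eq:drift} gives $\cP^kV(0)\le V(0)+2K$, we obtain
\[
|\cP^n\phi(x)-\cP^{n+k}\phi(0)|\le C_s\lambda^nV(x),\qquad C_s=L+1+V(0)+2K .
\]
At $x=0$, this shows that the measures $\cP^n(0,\cdot)$ are Cauchy in the complete norm $\mu\mapsto\int V\dd|\mu|$. Their limit $\nu$ is also their limit in total variation, so it is an invariant probability measure that does not depend on $s$. Letting $k\to\infty$ gives \eqref{eq:erg}.

For bounded $\phi$, integrating the limit $\cP^n\phi\to\nu(\phi)$ against any invariant law shows that this law is $\nu$. Finally, the Lipschitz map $A$ sends Lebesgue-null sets to null sets. By \eqref{eq:P}, each $\cP(x,\cdot)$ therefore vanishes on null sets, and so $\nu=\nu\cP$ has a density.
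\end{proof}

\subsection{Proof of Theorem~\ref{thm:w2} ($W_2$ bounds)}

Assumptions~\ref{as:lip} and~\ref{as:convex} are in force. We first construct an inexact step that preserves $\pi$. Let $\Phi(x,z)$ be the position at time $T=\sqrt h$ of the solution of
\[
\ddot q_u=-\nabla f(q_u),\qquad q_0=x,\quad\dot q_0=z .
\]
The solution exists for all time because $\nabla f$ is Lipschitz.

\begin{lemma}\label{lem:flow}
If $Q\sim\pi$ and $Z\sim\cN(0,I)$ are independent, then $Q'=\Phi(Q,Z)$ has law $\pi$, and
\[
A(Q')=B(Q)+\sqrt h\,Z+R\qquad\text{with}\qquad\|R\|_{L^2}\le\tfrac12h\delta .
\]
\end{lemma}

\begin{proof}
Start the solution at $(Q,Z)$. The flow of $(q,\dot q)$ conserves $f(q)+\frac12\|\dot q\|^2$. It also preserves volume, since its vector field $(x,z)\mapsto(z,-\nabla f(x))$ is $\mathcal C^1$ and divergence-free. It therefore preserves the density proportional to $e^{-f(x)-\|z\|^2/2}$. Hence $q_u\sim\pi$ and $\dot q_u\sim\cN(0,I)$ for every $u$.

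Taylor's formula gives $q_T=Q+TZ-\int_0^T(T-u)\nabla f(q_u)\dd u$, and $\int_0^T(T-u)\dd u=h/2$. Consequently,
\[
R=\int_0^T(T-u)\Big[\theta\big(\nabla f(q_T)-\nabla f(q_u)\big)+(1-\theta)\big(\nabla f(q_0)-\nabla f(q_u)\big)\Big]\dd u .
\]
By Minkowski's inequality, it suffices to show that $\|\nabla f(q_v)-\nabla f(q_u)\|_{L^2}\le\delta$ for $0\le u\le v\le T$. This norm is at most $M\int_u^v\|\dot q_w\|_{L^2}\dd w\le M\sqrt{hd}$. It is also at most $2\|\nabla f(Q)\|_{L^2}\le2\sqrt{Md}$, because integration by parts gives
\[
\int\|\nabla f\|^2\dd\pi=\int\Delta f\dd\pi\le Md .
\]
There is no boundary term, since $\nabla f$ grows at most linearly and $e^{-f}$ has Gaussian decay.
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{lem:contract}
With $\rho$ as in Theorem~\ref{thm:w2}, we have $\rho\ge0$ and, for all $x,y\in\R^d$,
\begin{gather*}
(1+am)\|x-y\|\le\|A(x)-A(y)\|\le(1+aM)\|x-y\|,\\
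\|B(x)-B(y)\|\le\rho\,\|A(x)-A(y)\| .
\end{gather*}
\end{lemma}

\begin{proof}
The symmetric matrix $H=\int_0^1\nabla^2f(y+u(x-y))\dd u$ has spectrum in $[m,M]$, and
\[
A(x)-A(y)=(I+aH)(x-y),\qquad B(x)-B(y)=(I-bH)(x-y).
\]
In an orthonormal eigenbasis of $H$, this gives the claims with $\max_{[m,M]}|g|$ in place of $\rho$, where $g(z)=(1-bz)/(1+az)$. As $g$ is decreasing, this maximum is $\max\{g(m),-g(M)\}$. Clearing denominators shows that $g(m)\ge-g(M)$ exactly when
\[
2+h(\theta-\tfrac12)(M+m)-\tfrac12h^2\theta(1-\theta)mM\ge0,
\]
that is, when $h\le h^*$. So the maximum equals $\rho$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w2}]
We have $1-\rho=\frac12hm/(1+am)$ in case (i), and $1-\rho=[2+\frac12h(2\theta-1)M]/(1+aM)$ in case (ii). In either case $\rho<1$ and
\begin{equation}\label{eq:const}
\frac{h/2}{(1+am)(1-\rho)}=\frac C{\kappa_h}.
\end{equation}

Fix any coupling of $\nu_0$ and $\pi$. Realize it as $(X_0,Q_0)$ by drawing $Q_0$ given $X_0$ with fresh randomness, so that $Q_0$ is independent of the sequence $(Z_k)$. Define $Q_{k+1}=\Phi(Q_k,Z_k)$. Each $Q_k$ is independent of $Z_k$, so Lemma~\ref{lem:flow} and induction give $Q_k\sim\pi$ and
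\[
A(Q_{k+1})=B(Q_k)+\sqrt h\,Z_k+R_k,\qquad\|R_k\|_{L^2}\le\tfrac12h\delta .
\]
Subtract this from \eqref{eq:inexact}. The noise cancels, and Lemma~\ref{lem:contract} yields
\[
\|A(X_{k+1})-A(Q_{k+1})\|\le\rho\,\|A(X_k)-A(Q_k)\|+\|E_k\|+\|R_k\| .
\]
Iterate, apply the two-sided bound on $A$ at times $0$ and $t$, and take $L^2$ norms:
\[
(1+am)\|X_t-Q_t\|_{L^2}\le(1+aM)\rho^t\|X_0-Q_0\|_{L^2}+\frac{h(\epsilon+\delta)}{2(1-\rho)} .
\]
Since $Q_t\sim\pi$, the left side is at least $(1+am)W_2(\nu_t,\pi)$. Dividing by $1+am$, using \eqref{eq:const}, and taking the infimum over initial couplings proves \eqref{eq:w2}.
\end{proof}

\end{document}
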